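# The Value of a Parameter in Contract Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hidden-action principal-agent model with $n$ actions, linear contracts lose a factor of $n$ in the worst case. We ask how much a different notion of "simple contract" could improve on this. We consider all contract formats with $k$ real parameters that are semialgebraic or, more generally, definable in an o-minimal structure. A format may depend arbitrarily on the actions' costs and expected rewards. For $1\le k<n$ and at least $k+3$ outcomes, the best approximation ratio of any such format is exactly $n-k$. The lower bound holds under the monotone likelihood ratio property. In terms of the spread of rewards or costs, with the numbers of actions and outcomes unrestricted, no such format improves on linear contracts at all. Finally, for $1\le k\le n-2$, the best ratio among arbitrary closed sets of contracts of Hausdorff dimension $k$, fixed before the actions are known, is $n-k-1$ (as an infimum).

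## 1 Introduction

**Simple versus optimal contracts.** A principal wants an agent to take a costly action that she cannot observe. She therefore pays him according to the random reward that the action produces. The optimal payment scheme solves a linear program and is often hard to interpret. A *linear* contract, which pays a fixed share of the reward, is described by one number.

Dütting, Roughgarden and Talgam-Cohen [11] determined the cost of this simplicity. The worst-case ratio between the optimal payoff and the best linear payoff is $n$ when there are $n$ actions. It is $\Theta(\log H)$ when expected rewards have spread $H$, and $\Theta(\log C)$ when costs have spread $C$. They also proved that linear contracts are max-min optimal for a principal who knows only the costs and expected rewards.

**Other simple formats.** These lower bounds leave open whether another simple format does much better. Monotone contracts can lose a factor of $n-1$ [11], but a simple contract need not be monotone. One could use polynomials, a few payment levels, a commission with a few bonuses, or a small neural network. One could also use *$k$-sparse* contracts, which pay for at most $k$ outcomes. These are optimal when $k=n-1$ [11], but can fail badly for smaller $k$.

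**Example 1.** Three actions yield the sure rewards $0,2,4$ at costs $0,2,4$. A fourth costs $2.9$ and yields $2$ or $4$ with equal probability. No 1-sparse contract implements the fourth action, so none has positive payoff. The linear contract with share $29/30$ extracts the full welfare of $0.1$.

Since different formats fail on different settings, a well-chosen combination might hope to do well everywhere. We determine exactly how well.

### 1.1 Our Contributions

A *$k$-parameter format* sees the costs and expected rewards and proposes a set of contracts of dimension at most $k$. The principal, who knows the full distributions, picks the best contract in the set. Finite choices, such as which outcomes carry a bonus, are free.

Some regularity is needed, since a space-filling curve encodes every contract in one parameter. We require the set to be *tame* (Section 2). This covers every finite formula built from arithmetic, comparisons, exponentials and logarithms, and hence all the formats above.

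**Theorem** (See Section 4). *Fix $m$ distinct outcomes, the lowest of which is $0$.*

*(a) If $1\le k<n$ and $m\ge k+3$, the best ratio of a $k$-parameter format on settings with $n$ actions is exactly $n-k$. The better of a linear and a $k$-sparse contract attains it.*

*(b) For fixed $k\ge1$ and $m\ge k+3$, every $k$-parameter format has ratio at least $(1-o(1))\ln H$ on settings with reward spread below $H$. It has ratio at least $(1-o(1))\ln C$ on settings with cost spread below $C$.*

*(c) As $m\to\infty$ with $k$ fixed, the best ratio for given spreads tends to exactly that of linear contracts. For reward spread alone this is $1+\ln H$.*

*The lower bounds in (a) and (b) hold under the monotone likelihood ratio property (MLRP).*

These lower bounds use tameness, and their optimal contracts pay very large sums for rare outcomes. Our second result shows that almost all of (a) survives without either feature, if the set of contracts is fixed in advance.

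**Theorem** (See Section 5). *Fix outcomes as above, with $1\le k\le n-2$ and $m\ge k+3$. Consider closed sets of contracts of Hausdorff dimension at most $k$ that do not depend on the actions. The infimum of their ratios on settings with $n$ actions is exactly $n-k-1$. The lower bound holds for MLRP settings with an optimal contract that is monotone and pays at most twice the reward.*

**Discussion.** Part (a) connects two results of [11]. At $k=0$, the formula gives the ratio $n$ of the best linear contract, which costs and expected rewards already determine. At $k=n-1$, it gives the optimality of sparse contracts. Between these ends, each parameter improves the ratio by exactly one. In particular, a constant ratio requires all but a constant number of the $n-1$ parameters that suffice for exact optimality.

**Organization.** Section 2 defines the model. Section 3 reduces arbitrary formats to a commission with $k$ bonuses. Section 4 proves the bounds for formats, and Section 5 treats closed sets.

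### 1.2 Further Related Work

**Lower bounds for contract classes.** Apart from [11], the closest work is by Dütting, Feldman, Ponitka and Soumalias [8]. They also consider arbitrary classes. They give nearly tight tradeoffs between pseudo-dimension and *additive* error, relative to linear or bounded contracts, over distributions of agent types. We consider one known agent and find the exact multiplicative ratio against all contracts.

Chen et al. [6] prove lower bounds for bounded contracts. Castiglioni et al. [5] compare linear contracts with efficiently computable ones in a Bayesian model. Zhu et al. [15] use families of instances with well-separated optimal contracts to prove regret lower bounds. Balmaceda et al. [3] bound the welfare loss from moral hazard, and Carroll [4] justifies linear contracts by robustness. See [9] for a recent survey.

**Measures of simplicity.** Babaioff and Winter [2] count distinct payments in a model without hidden actions. Hart and Nisan [12] count menu entries in auctions. Counting real parameters under a regularity condition goes back to the theory of message spaces [13].

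**Borrowed techniques.** From [11] we take the upper-envelope analysis, the equal-revenue instance, the use of basic LP solutions, and the idea of revealing an action through a rare outcome. Mixing a contract with the reward to repair approximate incentives appears in [10]. Lemma 1 is in the spirit of dimension bounds for logarithmic limit sets [1].

## 2 The Principal-Agent Model and Contract Formats

**The model.** The set of outcomes is $\Omega=\{0=x_1<\dots<x_m\}$. Action $i\in[n]$ has a cost $c_i\ge0$ and a distribution $F_i$ over $\Omega$ with mean $R_i$. Some action has cost zero. We allow outcomes that no action reaches. The *welfare* of action $i$ is $W_i=R_i-c_i$, and $W=\max_iW_i$.

A *contract* is a function $t:\Omega\to\mathbb R_{\ge0}$. For action $i$ it gives the agent expected payment $T_i=\mathbb E_{F_i}[t]$ and utility $u_i=T_i-c_i$. The agent maximizes his utility and breaks ties in favor of the principal. If he chooses $i$, her *payoff* is $R_i-T_i=W_i-u_i\le W_i$.

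We write $\mathrm{OPT}$ for the best payoff of any contract. We write $\mathrm{LIN}$ for the best payoff of a linear contract $t(x)=\alpha x$ with $\alpha\in[0,1]$.

**Profiles.** The *profile* of a setting is $P=(R_i,c_i)_{i\in[n]}$. It determines $W$ and $\mathrm{LIN}$. A profile is *standard* if $0<R_1<\dots<R_n$, $0=c_1<\dots<c_n$, and a unique action maximizes welfare. Its *reward spread* is $R_n/R_1$ and its *cost spread* is $c_n/c_2$. All our lower bounds use standard profiles.

For $\gamma\in(0,1)$, the *equal-revenue profile* $E(r,\gamma)$ of [11] has
$$R_i=\gamma^{-(i-1)},\qquad W_i=1+(i-1)(1-\gamma),\qquad i\in[r].$$
It is standard and has $\mathrm{LIN}=1$, since implementing action $i$ requires $1-\alpha\le\gamma^{i-1}$.

**Regularity.** A setting satisfies *MLRP* if $F_{i'}(x)/F_i(x)$ is nondecreasing in $x$ whenever $c_i<c_{i'}$. Outcomes where both probabilities vanish are ignored.

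**Tame sets.** Fix an o-minimal expansion of the real field. Call a set or map *tame* if it is definable there, with real constants allowed. The reader may take "tame" to mean "semialgebraic". By Wilkie's theorem [14], formulas may also use $\exp$ and $\log$.

Tame sets are closed under finite Boolean operations, tame images and topological closure. Their dimension is monotone under inclusion. We use two further facts [7, Chapter 4]:

- **(T1)** A tame map does not increase dimension.
- **(T2)** For tame $S$, the set $\overline S\setminus S$ is empty or has dimension less than $\dim S$.

**Definition 1.** A *$k$-parameter format* over $\Omega$ assigns to each profile $P$, in an arbitrary way, a nonempty tame set $\mathcal C(P)$ of contracts with $\dim\mathcal C(P)\le k$.

For example, polynomials of degree $d$ have $d+1$ parameters. Contracts with $\ell$ payment levels have $\ell$. A finite union of $k$-parameter formats has $k$ parameters.

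For a setting with profile $P$, let $\mathrm{ALG}$ be the supremum of the payoff over $\mathcal C(P)$. The format's *ratio* on a family of settings is the least $\rho\in[1,\infty]$ such that $\mathrm{OPT}\le\rho\cdot\mathrm{ALG}$ throughout the family, with $\rho=\infty$ if no finite value works.

## 3 Properties and Geometry of Tame Formats

We first show that, at suitably separated scales, a $k$-dimensional set can place at most $k$ coordinates in range at once.

**Lemma 1.** *Take finitely many tame subsets of $\mathbb R^s$, and let $q\ge1$. There are $\delta_1,\dots,\delta_s\in(0,1/q]$ such that, for each of these sets $S$ and each $y\in S$, at most $\dim S$ indices $j$ satisfy $\delta_jy_j\in[1/q,q]$.*

*Proof.* Call such an index *active*. We use induction on $s$; the case $s=0$ is trivial.

For each given $S$, let $S'$ be its projection to the first $s-1$ coordinates. For $J\subseteq[s-1]$, let $y_J\in\mathbb R^{s-1}$ agree with $y$ on $J$ and vanish elsewhere. Define
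$$E_J=\{(y_J,1/y_s):y\in S,\ y_s>0\},\qquad S_J=\{v:(v,0)\in\overline{E_J}\}.$$
By (T1), $S'$ and $E_J$ have dimension at most $\dim S$. Since $S_J\times\{0\}\subseteq\overline{E_J}\setminus E_J$, fact (T2) shows that $S_J$ is empty or $\dim S_J<\dim S$. Choose $\delta_1,\dots,\delta_{s-1}$ by applying the induction hypothesis to all the sets $S'$ and $S_J$.

We claim that every small enough $\delta_s$ works. Otherwise there is a sequence $\delta_s\to0$ with violating points $y$. Pass to a subsequence on which $S$ and the set $J$ of active indices below $s$ are constant.

We have $|J|\le\dim S'\le\dim S$. A violation therefore requires that $|J|=\dim S$ and that $s$ is active, so $y_s\to\infty$. The points $y_J$ lie in a compact box. Hence they accumulate at a point of $S_J$ at which all of $J$ is active. This gives $|J|\le\dim S_J<\dim S$, a contradiction. ∎

**Bonus settings.** A *bonus setting* consists of a standard profile and vectors $b_1,\dots,b_n\in\mathbb R_{\ge0}^s$, where each coordinate is positive in some $b_i$. A *bonus contract* is a triple $(\beta,\alpha,z)$ with $z\in\mathbb R^s_{\ge0}$ and $\beta+\alpha x\ge0$ for all $x\in[0,2R_n]$. It pays
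$$T_i=\beta+\alpha R_i+b_i\cdot z,$$
and the agent responds as before. The constraint on $(\beta,\alpha)$ implies
$$\beta+\alpha R_i\ge\beta/2\ge0.\tag{1}$$
Let $V_k$ be the supremum of the payoff over bonus contracts in which $z$ has at most $k$ nonzero entries. Let $V$ be the supremum over bonus contracts of the form $(0,0,z)$, with no restriction on the support of $z$.

To *realize* a bonus setting, choose distinct positive outcomes: a main outcome $\bar x$ and a rare outcome $x^{(j)}$ for each coordinate $j$. Scaling the profile and the $b_i$ by a common factor scales all payoffs by that factor, so we may assume $2R_n\le\bar x$. For small $\delta\in\mathbb R^s_{>0}$, set
$$F_i(x^{(j)})=\delta_jb_{ij},\qquad F_i(\bar x)=\frac1{\bar x}\Big(R_i-\sum_j\delta_jb_{ij}x^{(j)}\Big),$$
and put the remaining mass on $0$. The profile of this setting does not depend on $\delta$.

**Lemma 2** (Transfer). *Every realization has $\mathrm{OPT}\ge V$. For every $k$-parameter format and every $\varepsilon>0$, there are arbitrarily small $\delta$ whose realization has $\mathrm{ALG}\le V_k+\varepsilon$.*

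*Proof.* Given a contract $t$, put $\beta=t(0)$, $\alpha=(t(\bar x)-\beta)/\bar x$ and $z_j=\delta_jt(x^{(j)})$. This is a bonus contract. In the realization, $t$ pays
$$T_i=\beta+\alpha R_i+b_i\cdot z-\sum_j\delta_jb_{ij}\big(\beta+\alpha x^{(j)}\big).\tag{2}$$
Every triple $(0,0,z)$ arises in this way, and for it the last sum vanishes. Hence $\mathrm{OPT}\ge V$.

For each large integer $q$, choose $\delta$ by applying Lemma 1 to the projection of $\mathcal C(P)$ to the rare outcomes. Suppose that for infinitely many $q$, some $t\in\mathcal C(P)$ has payoff above $V_k+\varepsilon$.

This payoff is positive, so the agent's utility is at most $W$. Thus $T_i\le W+c_i$ for all $i$. The probabilities $F_1(0)$ and $F_1(\bar x)$ stay bounded away from zero, and $b_{ij}z_j\le T_i$. So the triples $(\beta,\alpha,z)$ are bounded.

Pass to a subsequence on which the triples converge and the chosen action is constant. A coordinate $z_j$ with positive limit eventually lies in $[1/q,q]$, so the limit has at most $k$ nonzero bonuses. By (2), the payments converge to those of the limiting bonus contract. The chosen action remains a best response in the limit, where it gives payoff at least $V_k+\varepsilon$. This contradicts the definition of $V_k$. ∎

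## 4 Approximation Guarantees of $k$-Parameter Formats

### 4.1 Bounds in the Number of Actions

Let $\mathrm{SP}_k$ be the best payoff of a $k$-sparse contract.

**Theorem 1.** *For $1\le k<n$, every setting with $n$ actions satisfies*
$$\mathrm{OPT}\le\mathrm{SP}_k+(n-k-1)\,\mathrm{LIN}.$$
*Thus the linear and $k$-sparse contracts together form a $k$-parameter format with ratio at most $n-k$.*

**Theorem 2.** *Let $1\le k<n$ and $m\ge k+3$. Every $k$-parameter format has ratio at least $n-k$ on MLRP settings with $n$ actions.*

**Proof of upper bound.** Fix an optimal contract $t^\circ$. Let $a$ be the action it implements and $U\ge0$ the agent's utility, so that $\mathrm{OPT}=W_a-U$.

For $1\le s<n$, let $\theta_s$ be the minimum of $W_a$ and the $(s+1)$-st smallest welfare. Put $L_s=\{i:W_i<\theta_s\}$. Then $|L_s|\le s$ and $a\notin L_s$.

**Lemma 3.** $\mathrm{OPT}\le(\theta_s-U)^++(n-s-1)\,\mathrm{LIN}$.

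*Proof.* List the actions implemented by linear contracts as $\alpha$ increases through $[0,1)$. The first has cost zero, so its welfare is at most $\mathrm{LIN}$. The last has welfare $W$. At a switch from $i$ to $i'$ the agent is indifferent, so
$$W_{i'}-W_i=(1-\alpha)(R_{i'}-R_i)\in[0,\mathrm{LIN}].$$
It follows that $W\le w+|\{i:W_i>w\}|\cdot\mathrm{LIN}$ for every $w\ge0$.

If $\theta_s=W_a$, the lemma is immediate. Otherwise at most $n-s-1$ actions have welfare above $w=\max(\theta_s,U)$, and we conclude using $\mathrm{OPT}\le W-U$. ∎

**Lemma 4.** *Some $s$-sparse contract has $u_a\ge U$ and $u_i\le U$ for all $i\in L_s$.*

*Proof.* If some outcome is reached by $a$ and by no action in $L_s$, pay a large amount for that outcome alone. Otherwise, maximize $T_a$ over $t\ge0$ subject to $T_i\le c_i+U$ for $i\in L_s$. This program is bounded, and $t^\circ$ is feasible. An optimal basic solution has at most $|L_s|$ positive payments. ∎

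*Proof of Theorem 1.* Take the contract of Lemma 4 for $s=k$. Scale it down until $\max_{i\notin L_k}u_i=U$. This is possible by continuity, since the maximum is nonpositive at the zero contract.

Actions in $L_k$ still have utility at most $U$. So some action of welfare at least $\theta_k$ is a best response, with utility $U$. Hence $\mathrm{SP}_k\ge\theta_k-U$. Also $\mathrm{SP}_k\ge0$, and Lemma 3 completes the proof. ∎

**Proof of lower bound.** We extend a profile by one target action and $k$ decoys. The decoys have zero welfare, and they force any contract that noticeably beats the linear payoff to use all of $k+1$ bonuses.

**Proposition 1.** *For $k\ge1$ and $\varepsilon\in(0,1)$ there is $M_0=M_0(k,\varepsilon)$ with the following property. Take a standard profile with $r$ actions and $\mathrm{LIN}=1$, whose last action has the maximum welfare $W$. Put $N=W+1$ and $M=M_0N$.*

*The profile extends to a bonus setting with $k+1$ bonus coordinates and $k+1$ new actions, of rewards $MR_r,\dots,M^{k+1}R_r$, such that*
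$$V\ge(1-\varepsilon)N\qquad\text{and}\qquad V_k\le1+\varepsilon.$$
*If the coordinates are indexed $0,\dots,k$ and $x^{(0)}<\bar x<x^{(1)}<\dots<x^{(k)}$, the realization satisfies MLRP for all small $\delta$.*

*Proof.* **Construction.** Let $e_0,\dots,e_k$ be the unit vectors. Put $K=k(k+1)/2$ and $\tau=\varepsilon/(K+1)$, and define
$$g=(\tau,1,\tau,\dots,\tau),\qquad\psi=(-K,1,2,\dots,k),\qquad d_l=-3l\psi+e_0-e_l\quad(2\le l\le k).$$
Each old action gets $b_i=\varepsilon R_ie_0$. Each new action gets $b_i=R_i(g+\sigma d)$, where, in increasing order of reward,
$$d=d_k,\ d_{k-1},\ \dots,\ d_2,\ 0,\ \psi.$$
The action with $d=0$ is the *target*, denoted $*$, and has cost $R_*-N$. The others are *decoys*, with cost equal to their reward.

We choose $\sigma>0$ small and then $M_0$ large, both depending only on $k$ and $\varepsilon$. Since $R_r\ge W\ge1$, the extended profile is standard. Appendix A verifies that the new $b_i$ are positive and that MLRP holds.

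**A good contract.** Let $z=\zeta\mathbf 1$, where $\zeta\in(0,1)$ solves
$$\zeta\,(g\cdot\mathbf 1)=1-\frac{N-\varepsilon W}{R_*}.$$
Under $(0,0,z)$ the target has utility $\varepsilon W$. Every $d$ is orthogonal to $\mathbf 1$, so each decoy has negative utility. An old action has utility $\varepsilon\zeta R_i-c_i\le\varepsilon W_i\le\varepsilon W$. Thus $V\ge N-\varepsilon W\ge(1-\varepsilon)N$.

**Good contracts use every bonus.** Let $(\beta,\alpha,z)$ have payoff above $1+\varepsilon$. The chosen action is not a decoy, since decoys have zero welfare.

Suppose it is an old action $i$. Old actions are paid $\beta+\bar\alpha R_i$, where $\bar\alpha=\alpha+\varepsilon z_0$. If $\bar\alpha\ge0$, the payoff is at most $(1-\bar\alpha)R_i\le1$, because $i$ is a best response to the share $\bar\alpha$ in the old profile. If $\bar\alpha<0$, then $i=1$ and the payoff is at most $W_1\le1$. Both cases are impossible.

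So the agent chooses the target, with utility $u<W-\varepsilon$. By (1), $\beta\le2T_1\le2u$. Put $\mu_i=1-\alpha-b_i\cdot z/R_i$, so that $u_i=\beta+W_i-\mu_iR_i$. From $u_i\le u=u_*$ we get
$$\mu_rR_r>\varepsilon,\qquad\mu_*R_*\le2N,\qquad\mu_iR_i\ge-N\ \text{ for every decoy }i.$$
All new rewards are at least $M_0NR_r$. Hence $\mu_*R_r\le2/M_0$, and $\mu_iR_r\ge-1/M_0$ for every decoy.

By definition, $\mu_r-\mu_*=(g-\varepsilon e_0)\cdot z$. For a decoy $i$ with vector $d$, we have $\mu_*-\mu_i=\sigma\,d\cdot z$. Put $y=(2R_r/\varepsilon)z$ and $\xi=6/(\sigma\varepsilon M_0)$. For $M_0\ge4/\varepsilon$ we obtain
$$(g-\varepsilon e_0)\cdot y\ge1,\qquad\psi\cdot y\le\xi,\qquad d_l\cdot y\le\xi\quad(2\le l\le k).$$

The second inequality gives $\sum_{j\ge1}y_j\le Ky_0+\xi$. Substituting this into the first, and using $\tau(K+1)=\varepsilon$, gives
$$1\le y_1+\tau\Big(y_0+\sum_{j\ge2}y_j\Big)-\varepsilon y_0\le y_1+\tau\xi.$$
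So $y_1\ge1-\xi$, and therefore $y_0\ge(1-2\xi)/K$. The third inequality gives
$$y_l\ge y_0-3l\,\psi\cdot y-\xi\ge y_0-(3k+1)\xi\qquad(2\le l\le k).$$
Choose $M_0$ so that $\xi<1/(2+K(3k+1))$. Then all $k+1$ entries of $z$ are positive. This proves $V_k\le1+\varepsilon$. ∎

*Proof of Theorem 2.* The case $k=n-1$ is trivial. Otherwise apply Proposition 1 to $E(n-k-1,\gamma)$. The result has $n$ actions and is realized on $k+3$ outcomes. By Lemma 2, the ratio is at least $\frac{1-\varepsilon}{1+\varepsilon}(W+1)$. This tends to $n-k$ as $\gamma,\varepsilon\to0$. ∎

### 4.2 Bounds in the Ranges of Rewards and Costs

In this subsection the number of actions is unrestricted and profiles are standard.

**Corollary 1.** *Fix $k\ge1$ and $m\ge k+3$. Every $k$-parameter format has ratio at least $(1-o(1))\ln H$ on MLRP settings with reward spread below $H$, as $H\to\infty$. The same holds for cost spread, with $C$ in place of $H$.*

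*Proof.* Fix $\gamma$ and $\varepsilon$, and apply Proposition 1 and Lemma 2 to $E(r,\gamma)$. Since $N\le r+1$, both spreads have logarithm at most $r\ln(1/\gamma)+O(\log r)$. The ratio is at least $\frac{1-\varepsilon}{1+\varepsilon}(1-\gamma)r$.

Take the largest $r$ that the spread allows. The ratio divided by $\ln H$ (or $\ln C$) then has lower limit at least
$$\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{1-\gamma}{\ln(1/\gamma)}.$$
Now let $\varepsilon\to0$ and $\gamma\to1$. ∎

With more outcomes, and without MLRP, even the lower-order terms cannot be improved. For $H,C\in(1,\infty]$, let $\rho_{\rm lin}(H,C)$ be the supremum of $W/\mathrm{LIN}$ over standard profiles with spreads below $H$ and $C$. Linear contracts have ratio at most $\rho_{\rm lin}(H,C)$ on these settings, because $\mathrm{OPT}\le W$.

**Theorem 3.** *For every $k$ and every $\rho<\rho_{\rm lin}(H,C)$ there is $m_0$ such that, if $m\ge m_0$, every $k$-parameter format has ratio above $\rho$ on settings with spreads below $H$ and $C$. Moreover, $\rho_{\rm lin}(H,\infty)=1+\ln H$.*

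*Proof.* We may assume $\rho\ge1$. Take an admissible profile with $W>\rho\cdot\mathrm{LIN}$. Its welfare maximizer $*$ is not action $1$, since $W_1=R_1\le\mathrm{LIN}$.

Add $s$ decoys with increasing rewards in $(R_1,R_1+\gamma)$ and increasing costs in $(c_2-\gamma,c_2)$. Indices still refer to the original actions. Choose $\gamma<\min(R_2-R_1,c_2/2)$ small enough that the cost spread stays below $C$. The new profile is standard, and each decoy has welfare below $R_1$.

Use $s$ bonus coordinates. Set $b_*=\mathbf 1$, give the $j$th decoy the vector $\frac{sc_2}{2c_*}e_j$, and set $b_i=0$ for all other actions. The bonus vector $z=(c_*/s)\mathbf 1$ pays $c_*$ for action $*$, and pays each decoy less than its cost. Hence $V=W$.

Now take a bonus contract with at most $k$ nonzero bonuses and payoff $\pi>\mathrm{LIN}$. It implements an original action $i\ge2$. Each decoy is paid at most $W+c_2$, so by (1),
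$$Z:=\sum_jz_j\le\frac{2kc_*(W+c_2)}{sc_2}.$$
For every original action $l$, incentive compatibility gives
$$\alpha R_i-c_i\ge\alpha R_l-c_l-Z.\tag{3}$$
For large $s$ we have $Z<c_2$, and (3) with $l=1$ gives $\alpha>0$. Also $0<\pi\le(1-\alpha)R_i$, so $\alpha<1$.

Fix $\eta\in(0,1)$. Let $l$ be the action implemented in the original profile by the linear contract $\alpha'=\alpha+\eta(1-\alpha)$. Adding $\alpha'R_l-c_l\ge\alpha'R_i-c_i$ to (3) gives $\eta(1-\alpha)(R_i-R_l)\le Z$. Therefore
$$\pi\le(1-\alpha)R_l+\frac Z\eta\le\frac{\mathrm{LIN}}{1-\eta}+\frac Z\eta.$$
Taking $\eta$ small and then $s$ large makes $V>\rho V_k$. Lemma 2 proves the first claim, with $m_0=s+2$.

For the second claim, the function $\alpha\mapsto\max_i(\alpha R_i-c_i)$ rises from $0$ to $W$ on $[0,1]$. Its slope is at most $\min\{R_n,\mathrm{LIN}/(1-\alpha)\}$. Integrating, and using $R_1\le\mathrm{LIN}\le R_n$, gives
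$$W\le\mathrm{LIN}\,\big(1+\ln(R_n/\mathrm{LIN})\big)\le\mathrm{LIN}\,(1+\ln H).$$
Conversely, for $1<h<H$, the profile $E(r,h^{-1/(r-1)})$ has reward spread $h$, and its welfare tends to $1+\ln h$ as $r\to\infty$. ∎

## 5 Beyond Tame Formats

We now let $\mathcal C$ be any closed set of contracts. It may depend on $\Omega$ and $n$, but not on the profile. Its ratio is defined as before.

**Theorem 4.** *Let $1\le k\le n-2$ and $m\ge k+3$. Every closed set $\mathcal C$ of Hausdorff dimension at most $k$ has ratio at least $n-k-1$ on settings with $n$ actions. This holds even for MLRP settings with a monotone optimal contract satisfying $t(x)\le2x$.*

**Theorem 5.** *For $1\le k\le n-2$ and $\varepsilon>0$, some closed set of Hausdorff dimension at most $k$ has ratio at most $n-k-1+\varepsilon$ on settings with $n$ actions.*

Theorem 5 is proved in Appendix B. For Theorem 4, we find a contract $t^*$ whose shape is missing from $\mathcal C$, and then build settings in which every good contract has nearly that shape.

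*Proof of Theorem 4.* Put $s=k+1$ and $N=n-s$. We may assume $N\ge2$. Split the positive outcomes into nonempty consecutive blocks $B_0,\dots,B_s$. For a contract $t$, define
$$p_j(t)=\frac1{|B_j|}\sum_{x\in B_j}\Big(1-\frac{t(x)-t(0)}x\Big).\tag{4}$$
An action with *reward vector* $v\in\mathbb R_{\ge0}^{s+1}$ puts probability $v_j/(|B_j|x)$ on each $x\in B_j$, and the rest on $0$. For such an action,
$$R=\sum_jv_j,\qquad R-T=v\cdot p(t)-t(0).\tag{5}$$

**A missing shape.** On $\{p_0>0\}$, the map $t\mapsto p(t)/p_0(t)$ is locally Lipschitz. The image of $\mathcal C$ thus has Hausdorff dimension less than $s$, and contains no open subset of the hyperplane $\{p_0=1\}$.

Choose $p^*$ outside this image, with $p_0^*=1$ and with $(-1)^jp_j^*$ positive and small for $j\ge1$. Define $t^*(0)=0$ and $t^*(x)=(1-p_j^*)x$ for $x\in B_j$. Then $p(t^*)=p^*$. If $p_1^*,\dots,p^*_s$ are close enough to zero, $t^*$ is monotone and $t^*(x)\le2x$.

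Write $\prod_{l=1}^s(l-y)=\sum_ja_jy^j$, so that $a_j/p_j^*>0$ for every $j$. For $l\in[s]$, let $h_l$ be the probability vector proportional to $\big(l^ja_j/p_j^*\big)_{j=0}^s$. Then $h_l\cdot p^*=0$. The $h_l$ are independent by the Vandermonde determinant. Since $e_0\cdot p^*=1$, the vectors $e_0,h_1,\dots,h_s$ form a basis.

Fix a convex combination $g=\sum_l\omega_lh_l$ with all $\omega_l>0$. Take $\omega_s$ close enough to $1$ that the coordinatewise ratio $g/h_{s-1}$ is strictly increasing.

**The setting.** For large $M$, measure rewards, costs and payoffs in the unit $\kappa=x_2/(2M^{n-1})$. There are $N$ *rungs* and $s$ *decoys*, with rewards $1,M,\dots,M^{n-1}$ assigned in this order:
$$\text{rung }1,\quad\text{decoys }1,\dots,s-1,\quad\text{rungs }2,\dots,N,\quad\text{decoy }s.$$

- Decoy $l$, with reward $R$, has cost $R$ and reward vector $Rh_l$. Its welfare is $0$.
- Rung $i$, with reward $R$, has cost $\hat c_i=R-i$ and reward vector $\hat c_ig+ie_0$. Its welfare is $i$.

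Every action puts probability at least $1/2$ on outcome $0$. For large $M$ the profile is standard, and MLRP holds (Appendix A). By (5), $t^*$ gives every action utility zero. So $t^*$ is optimal and $\mathrm{OPT}=N$.

**Good contracts have the missing shape.** Fix $\varepsilon\in(0,1)$. Suppose that, along a sequence $M\to\infty$, some $t\in\mathcal C$ has payoff above $1+\varepsilon$. It must implement a rung $i\ge2$, and all utilities are at most $N$.

Put $\beta=t(0)/\kappa$, $p=p(t)$, $\lambda=p_0$ and $\mu=g\cdot p$. Rung $1$ has utility at least $\beta/2$. So $\beta\le2N$ and $t(0)\to0$. Hence every summand in (4) is at most $1+o(1)$, and so is $\lambda$.

By (5), rung $i$ has utility $\beta+(1-\lambda)i-\mu\hat c_i$. Comparing it with rung $i-1$ gives
$$\mu(\hat c_i-\hat c_{i-1})\le1-\lambda.\tag{6}$$
Let $\chi=\hat c_i/(\hat c_i-\hat c_{i-1})$, which tends to $1$. The payoff is at most
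$$\lambda i+\mu\hat c_i\le\chi+\lambda(i-\chi).$$
Thus $\lambda\ge\varepsilon/(2N)$ for large $M$, and (6) gives $\mu\le o(1)$.

Decoy $l$ has utility $\beta-R\,h_l\cdot p\le N$, so $h_l\cdot p\ge-N/M$. Since $\mu=\sum_l\omega_l\,h_l\cdot p$, it follows that $h_l\cdot p\to0$ for every $l$. Also $e_0\cdot(p-\lambda p^*)=0$. As these vectors form a basis, $p-\lambda p^*\to0$.

The averages in (4) are therefore bounded, and their summands are bounded above. So each summand is bounded, and the contracts $t$ are bounded. A subsequence converges to some $\tilde t\in\mathcal C$ with $p(\tilde t)=\tilde\lambda p^*$ and $\tilde\lambda>0$. This contradicts the choice of $p^*$.

Hence $\mathrm{ALG}\le1+\varepsilon$ for large $M$. Letting $\varepsilon\to0$ gives ratio at least $N=n-k-1$. ∎

## 6 Conclusion

The worst-case losses of linear contracts are shared, almost in full, by every tame format with few parameters, once there are enough outcomes. Each parameter saves exactly one unit of the factor $n$. With enough actions and outcomes, no fixed number of parameters improves the guarantee in terms of the spreads.

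We have not determined the case $m=k+2$. (For $m\le k+1$, subtracting the smallest payment shows that $k$-sparse contracts are optimal.) The lower-order terms in Corollary 1 also remain open.

## A Appendix on MLRP

In both constructions, the supports are nested initial segments of the outcomes in use. It therefore suffices to compare consecutive actions. If their likelihood ratio exceeds $1$ at every positive outcome where it is defined, then it is below $1$ at outcome $0$. So we show that it is nondecreasing and greater than $1$ on positive outcomes.

**The setting of Proposition 1.** The difference $\Delta=d'-d$ between consecutive new actions is one of
$$3\psi-e_l+e_{l+1}\quad(2\le l<k),\qquad6\psi-e_0+e_2,\qquad\psi.$$
Each satisfies $\Delta_0<0<\Delta_1<\dots<\Delta_k$. Since $g_1=1$ and the other entries of $g$ equal $\tau<1$, the numbers $\Delta_j/g_j$ satisfy the same inequalities. Put
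$$\phi_j=\frac{g_j+\sigma d'_j}{g_j+\sigma d_j}=1+\sigma\frac{\Delta_j}{g_j}+O(\sigma^2).$$
Choose $\sigma$ so small that $\phi_0<1<\phi_1<\dots<\phi_k$ for every consecutive pair, and $g_j/2<g_j+\sigma d_j<2g_j$ for all $d$ and $j$. Take $M_0\ge2K+2\ge4$. There are three cases.

- **Two new actions.** The likelihood ratio is $M\phi_j>1$ at $x^{(j)}$. At $\bar x$ it tends to $M$ as $\delta\to0$.
- **Actions $r$ and $r+1$.** At $x^{(0)}$ the ratio is $M(g_0+\sigma d_0)/\varepsilon\in(1,M)$, where $d$ is the vector of action $r+1$. It tends to $M$ at $\bar x$ and is infinite at the higher rare outcomes.
- **Two old actions.** The ratio is exactly $R_{i+1}/R_i$ at both $x^{(0)}$ and $\bar x$. Neither action reaches a higher outcome.

In each case the claim holds for all small $\delta$.

**The setting of Theorem 4.** Divide each reward vector by its reward. In order, the resulting vectors are
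$$e_0,\quad h_1,\dots,h_{s-1},\quad g^{(2)},\dots,g^{(N)},\quad h_s.$$
Here $g^{(i)}=(1-w_i)g+w_ie_0$, and $w_i$ is rung $i$'s welfare divided by its reward. For large $M$ the $w_i$ are small and decreasing in $i$. Each vector has a nondecreasing coordinatewise ratio to its predecessor:

- The ratio $h_1/e_0$ is infinite after coordinate $0$.
- The ratio $h_{l+1}/h_l$ is proportional to $((l+1)/l)^j$.
- The ratio $g^{(2)}/h_{s-1}$ tends to the strictly increasing ratio $g/h_{s-1}$.
- Passing from $g^{(i)}$ to $g^{(i+1)}$, or from $g^{(N)}$ to $g$, only lowers the relative weight of coordinate $0$.
- The ratio $g/h_s=\sum_l\omega_lh_l/h_s$ is nonincreasing. With the previous item, this handles $h_s/g^{(N)}$.

The likelihood ratios on positive outcomes are $M$ times these ratios, so they exceed $1$ for large $M$.

## B Appendix on Beyond Tame Formats

*Proof of Theorem 5.* Fix $\eta\in(0,1)$. Let $\mathcal G$ consist of all $k$-sparse contracts, together with all $(k+1)$-sparse contracts in which the positive payments at some two outcomes have ratio an integer power of $1+\eta$.

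The set $\mathcal G$ is a countable union of polyhedral cones of dimension at most $k$. It is closed, because a contract with $k+1$ positive payments has a neighborhood that meets only finitely many of these cones. Let $\mathcal C$ consist of the linear contracts and the contracts $x\mapsto(1-\eta)t(x)+\eta x$ with $t\in\mathcal G$. Then $\mathcal C$ is closed and has Hausdorff dimension at most $k$.

Use the notation of Section 4.1, with $\theta=\theta_{k+1}$ and $L=L_{k+1}$. We show that $\mathrm{ALG}\ge(1-\eta)(\theta-U)^+$. Lemma 3 then bounds the ratio by $\frac1{1-\eta}+n-k-2$, which proves the theorem.

Let $o$ be a zero-cost action. The zero contract earns at least $W_o\ge0$, so we may assume $W_o<\theta-U$. In particular $o\in L$. Let $t$ be the $(k+1)$-sparse contract from Lemma 4.

**Moving into $\mathcal G$.** Suppose $t$ has $k+1$ positive payments. We choose a vector $v$ on its support with $\max|v|=1$ and $\min v\le0\le\max v$, such that
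$$\sum_xF_i(x)t(x)v(x)=0\qquad\text{for all }i\in L\setminus\{o\}.$$
There are at most $k$ equations. If they are all trivial, a unit vector works. Otherwise any normalized nonzero solution works, since a nontrivial equation has nonnegative coefficients. Replacing $v$ by $-v$ if necessary, we also have $\sum_xF_a(x)t(x)v(x)\ge0$.

Consider the contracts $t(x)(1+\nu v(x))$ as $\nu$ runs from $0$ to $\eta$. The ratio between the payments at a maximizer and a minimizer of $v$ changes continuously by a factor of at least $1+\eta$. So one of these contracts lies in $\mathcal G$.

Whether or not this step was needed, we now have a contract in $\mathcal G$ with
$$u_a\ge U,\qquad u_i\le U\quad(i\in L\setminus\{o\}),\qquad u_o\le(1+\eta)U.$$
Scale it down until $\max_{i\notin L}u_i=U$. It stays in $\mathcal G$, and now $u_i\le U$ for all $i\ne o$.

**Mixing with the reward.** In the corresponding contract of $\mathcal C$, action $i$ has utility $(1-\eta)u_i+\eta W_i$. For some action outside $L$, this is at least $(1-\eta)U+\eta\theta$. For action $o$ it is less than
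$$(1-\eta)(1+\eta)U+\eta(\theta-U)\le(1-\eta)U+\eta\theta.$$
So the chosen action $i$ differs from $o$. It has $u_i\le U$, and hence $W_i\ge\theta$. The principal's payoff is $(1-\eta)(W_i-u_i)\ge(1-\eta)(\theta-U)$. ∎
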